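\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=22mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\qL}{q_n^{L}}
\newcommand{\qV}{q_n^{VI}}

\title{An Elementary Proof of the Error Bound for\\ Laplace Variational Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Laplace variational inference replaces an intractable coordinate update with a Gaussian distribution. Kim, Lee and Park bounded the total variation error of this replacement and deduced that it vanishes as the sample size grows. Their proof rests on a log-Sobolev inequality for the exact update restricted to a ball. We give a short, self-contained proof. The Taylor remainder is continued beyond the ball as a constant along each ray, and the error is then controlled by rotating a Gaussian pair and integrating by parts once. Under the same assumptions, each term of the original bound is recovered with a smaller constant. We also show by example that the limit statement needs the control of one constant that is implicit in the original argument.
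\end{abstract}

\section{Introduction}\label{sec:intro}

\citet{wang} proposed handling a nonconjugate block in coordinate-ascent variational inference (CAVI) by replacing its exact update $\qV$ with a Laplace approximation $\qL$. \citet{kim} applied this scheme, which they call CALVI, to Bayesian envelope models. Their main result is Theorem~1, restated with explicit constants as Theorem~8 in their supplement. For a block of dimension $d$ and a sample of size $n$, it bounds the total variation (TV) distance by
\begin{equation}\label{eq:old}
\TV(\qL,\qV)\le C_1n^{-1/2}+2e^{\hat T}+C_2\,n^{d/2}e^{-n\hat\kappa},
\end{equation}
and concludes that the distance tends to zero. The constants are recalled in Section~\ref{sec:theory}. For given curvature and smoothness, $C_1$ is at most linear in $d$.

The usual elementary arguments fall short of \eqref{eq:old}. Dominated convergence, as in \citet{miller}, gives a limit without an error bound. \citet{helin} and \citet{spokoiny} compare unnormalized densities directly, and their bounds involve the power $3/2$ of the (effective) dimension.

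\citet{kasprzak} obtained the linear dependence, and \citet{kim} follow their proof. Both measures are conditioned on a ball where the target is strongly log-concave. Pinsker's inequality passes from TV distance to relative entropy, and a log-Sobolev inequality passes from entropy to Fisher information. \citet{katsevich} gave an affine-invariant version, \citet{ks} unified the resulting bounds, and \citet{peiretti} carried the method to skewed approximations. However, the log-Sobolev step relies on the Bakry--\'Emery theorem for a non-Gaussian measure on a domain with boundary, which is a substantial result in its own right.

We remove this step by extending the target beyond the ball instead of conditioning on the ball. The extension has a bounded Lipschitz density with respect to $\qL$ on all of $\bbR^d$, so the comparison becomes a Gaussian calculation with no boundary terms. It takes two displayed lines, \eqref{eq:rotate} and \eqref{eq:parts} below. Neither entropy nor log-concavity enters, and nothing beyond calculus and basic probability is quoted.

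The individual tools are known. The rotation in \eqref{eq:rotate} is the Maurey--Pisier proof of the Gaussian $L^1$ Poincar\'e inequality \citep{pisier}, and the extension by projection and the identity in \eqref{eq:parts} are standard. The work closest in spirit is \citet{fischer}, who use Stein's method in exponential families to bound the TV error by a posterior expectation of a Taylor remainder. Relatedly, \citet{huggins} apply a Poincar\'e inequality to the square root of a density ratio, and \citet{rosa} localizes Stein's method with a smooth cutoff. Our three-term decomposition is a variant of \citet[Lemma~2.11]{katsevich}, and the estimate for the tail of $\qV$ is that of \citet{kasprzak}. The contribution here is the combination that makes the log-Sobolev step unnecessary.

Section~\ref{sec:review} recalls the two updates. Section~\ref{sec:theory} states the assumptions and results, and Section~\ref{sec:conclude} comments on their scope. The Supplementary Material contains the complete proofs.

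\section{Review of the Laplace coordinate update}\label{sec:review}

\paragraph{Exact update.}
Let $\theta\in\bbR^d$ be the nonconjugate block, with prior probability density $\pi_0$, and let $\zeta$ collect the other parameters. With the variational factor $q_n^\dagger(\zeta)$ held fixed, the variational log-likelihood and log-posterior are
\[
\ell_n(\theta):=\int q_n^\dagger(\zeta)\log p(\mathbb{Y}_n,\zeta\mid\theta)\,d\zeta,
\qquad
f_n(\theta):=\ell_n(\theta)+\log\pi_0(\theta).
\]
The exact CAVI update is the density $\qV\propto e^{f_n}$.

\paragraph{Laplace update.}
If $\hat\theta$ maximizes $f_n$, CALVI uses
\[
\qL:=\calN\big(\hat\theta,(nH)^{-1}\big),\qquad H:=-f_n''(\hat\theta)/n.
\]
We use one symbol for a distribution and its density, and set $\TV(\mu,\nu):=\sup_A\{\mu(A)-\nu(A)\}=\frac12\int|\mu-\nu|$. \citet{kim} state their results for the laws of $\sqrt n(\theta-\hat\theta)$. An invertible affine map preserves TV distance, so we omit this rescaling.

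\section{Theoretical justification of the Laplace update}\label{sec:theory}

The following conditions are Assumptions~1--5 of \citet{kim} in lighter notation. For a trilinear form $T$, put $\|T\|^*:=\sup|T[a,b,c]|$, the supremum being over Euclidean unit vectors.

\begin{assumption}\label{a1}
The function $\ell_n$ has a unique maximizer $\bar\theta$. For some $\bar\delta,\bar M_1>0$, it is $C^3$ on $\bar B:=\{\theta:\|\theta-\bar\theta\|\le\bar\delta\}$, and $\|\ell_n'''\|^*\le n\bar M_1$ there.
\end{assumption}

\begin{assumption}\label{a2}
For some $\bar M_2>0$, we have $\pi_0\ge1/\bar M_2$ on $\bar B$.
\end{assumption}

These two conditions give a lower bound on the normalizing constant of $\qV$.

\begin{assumption}\label{a3}
The function $f_n$ has a unique maximizer $\hat\theta$. For some $\hat\delta,\hat M_1>0$, the function $\log\pi_0$ is $C^3$ on $B:=\{\theta:\|\theta-\hat\theta\|\le\hat\delta\}$, the derivative $f_n'''$ exists and satisfies $\|f_n'''\|^*\le n\hat M_1$ there, and
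\[
\lambda:=\lambda_{\min}(H)>\hat\delta\hat M_1.
\]
\end{assumption}

This condition alone controls the leading error term.

\begin{assumption}\label{a4}
We have $\|\bar\theta-\hat\theta\|<\hat\delta$, $\ \tr[(nH)^{-1}]<\hat\delta^2$, and $\tr[(-\ell_n''(\bar\theta))^{-1}]<\bar\delta^2$.
\end{assumption}

\begin{assumption}\label{a5}
For some $\hat\kappa>0$, we have $\ell_n(\theta)-\ell_n(\bar\theta)\le-n\hat\kappa$ whenever $\|\theta-\bar\theta\|>\hat\delta-\|\bar\theta-\hat\theta\|$.
\end{assumption}

The last two conditions are used for the tails. With $J:=-\ell_n''(\bar\theta)/n+(\bar M_1\bar\delta/3)I_d$, the quantities in \eqref{eq:old} are
\begin{align*}
\hat T&:=-\tfrac12\lambda\big(\hat\delta\sqrt n-\sqrt{\tr H^{-1}}\big)^2,
&
\bar T&:=-\tfrac12\lambda_{\min}(J)\big(\bar\delta\sqrt n-\sqrt{\tr J^{-1}}\big)^2,\\
C_1&:=\frac{\sqrt3\,\hat M_1\tr H^{-1}}{4\sqrt{(\lambda-\hat\delta\hat M_1)(1-e^{\hat T})}},
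&
C_2&:=\frac{2\bar M_2(\det J)^{1/2}}{(2\pi)^{d/2}(1-e^{\bar T})}.
\end{align*}

\begin{theorem}\label{thm:bound}
For every $n$ and every data set satisfying Assumptions~\ref{a1}--\ref{a5},
\begin{equation}\label{eq:new}
\TV(\qL,\qV)\le C_0n^{-1/2}+e^{\hat T}+\qV(B^c),
\qquad
\qV(B^c)\le\tfrac12C_2\,n^{d/2}e^{-n\hat\kappa},
\end{equation}
where
\[
C_0:=\sqrt{\frac\pi8}\;\frac{\hat M_1\sqrt\lambda\,\tr H^{-1}}{2\lambda-\hat\delta\hat M_1}\le\sqrt{\frac\pi6}\;C_1 .
\]
In particular, \eqref{eq:old} holds.
\end{theorem}

Theorem~\ref{thm:bound} is proved in Section~\ref{sec:S1}. It has no additional hypothesis, and it gives convergence in every regime in which \eqref{eq:old} does.

\paragraph{Passing to the limit.}
\citet{kim} let $n\to\infty$ in \eqref{eq:old} with $d$ fixed, treating $C_2$ as a constant. This uses
\begin{equation}\label{eq:growth}
C_2\,n^{d/2}e^{-n\hat\kappa}\xrightarrow{P}0.
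\end{equation}
Since $C_2$ depends on $n$ through $\det J$, we make this convention explicit.

\begin{theorem}\label{thm:limit}
Let Assumptions~\ref{a1}--\ref{a5} hold with probability tending to one, with $d$, $\hat\delta$ and $\hat M_1$ fixed. Then
\[
\TV(\qL,\qV)\xrightarrow{P}0
\]
if and only if $\qV(B^c)\xrightarrow{P}0$. In particular, the convergence holds under \eqref{eq:growth}, and hence whenever $\hat\kappa$ is fixed and $C_2=O_P(1)$.
\end{theorem}

Section~\ref{sec:S2} deduces this from Theorem~\ref{thm:bound}.

\paragraph{Why the convention is needed.}
If the curvature may grow without restriction, the limit statement is false. Take $d=1$, $\pi_0=\calN(0,1)$, and
\[
\ell_n(\theta)=-\tfrac12e^{4n}\theta^2\quad(|\theta|\le2),\qquad \ell_n(\theta)=-n\quad(|\theta|>2).
\]
Up to a constant, this is the variational log-likelihood of a binary observation with success probability $e^{\ell_n(\theta)}$, when the true value is $\theta=0$ and $\zeta$ is independent of $\theta$ and the data. Assumptions~\ref{a1}--\ref{a5} hold for all $n$ with $\bar\theta=\hat\theta=0$, $\bar M_2=\sqrt{2\pi e}$ and $\bar\delta=\hat\delta=\bar M_1=\hat M_1=\hat\kappa=1$. However, $\int_B\pi_0e^{\ell_n}\le e^{-2n}$, while $\int_{|\theta|>2}\pi_0e^{\ell_n}$ is a fixed positive multiple of $e^{-n}$. Thus $\qV(B)\to0$ and $\qL(B)\to1$, and the TV distance tends to one.

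\section{Concluding remarks and discussion}\label{sec:conclude}

The error bound for the Laplace coordinate update follows from elementary Gaussian calculations once the Taylor remainder is extended to the whole space. The proof of \eqref{eq:new} uses the inequality $\lambda>\hat\delta\hat M_1$ only in the weaker form $2\lambda>\hat\delta\hat M_1$, which allows $f_n$ to be nonconcave on $B$.

Like the original result, ours concerns a single update. \citet[Theorem~2]{kim} apply the general theorem to the response envelope model through a separate verification of the assumptions, which we do not revisit. In any such application, Assumption~\ref{a5} must be checked on the whole exterior region, together with \eqref{eq:growth}.

\appendix
\section*{Supplementary Material}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}
\setcounter{section}{0}
\setcounter{equation}{0}

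Section~\ref{sec:S1} establishes the finite-sample bound, and Section~\ref{sec:S2} takes the limit.

\subsubsection*{Notations}
In both lemmas, $X\sim\calN(0,\Sigma)$ with $\Sigma$ positive definite, $\varphi$ is the density of $X$, and $\sigma^2$ is the largest eigenvalue of $\Sigma$.

\section{Proof of Theorem~\ref{thm:bound}}\label{sec:S1}

The first lemma replaces the log-Sobolev step. The second is a standard tail bound \citep[see][]{hsu}, whose short proof we include.

\begin{lemma}\label{lem:main}
Let $w:\bbR^d\to(0,\infty)$ be bounded and Lipschitz, with $\E w(X)=1$. Suppose that at almost every $x$ it is differentiable and
\[
\|\nabla w(x)\|\le L\min(\|x\|,\delta)^2\,w(x),
\]
where $L,\delta>0$ and $\sigma^2L\delta<1$. Then
\[
\TV(\varphi,w\varphi)\le\sqrt{\frac\pi8}\;\frac{\sigma L\tr\Sigma}{1-\sigma^2L\delta}.
\]
\end{lemma}

\begin{proof}
Put $m:=\E[\|X\|^2w(X)]$, which is finite. Let $Y$ be an independent copy of $X$, and let $X_t:=X\cos t+Y\sin t$. For each $t$, the vector $X_t$ and its derivative $\dot X_t=-X\sin t+Y\cos t$ are independent and $\calN(0,\Sigma)$. Given $X_t$, the variable $\nabla w(X_t)^\top\dot X_t$ is therefore centered normal with standard deviation at most $\sigma\|\nabla w(X_t)\|$. The function $t\mapsto w(X_t)$ is Lipschitz, and by Fubini's theorem the chain rule applies to it at almost every $t$, almost surely. Since $\E w(Y)=1$,
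\begin{equation}\label{eq:rotate}
\E|w(X)-1|\le\E|w(X)-w(Y)|\le\int_0^{\pi/2}\E\big|\nabla w(X_t)^\top\dot X_t\big|\,dt\le\frac\pi2\sqrt{\frac2\pi}\;\sigma Lm .
\end{equation}
To bound $m$, use $x\varphi(x)=-\Sigma\nabla\varphi(x)$ and integrate by parts:
\begin{equation}\label{eq:parts}
m=\int\operatorname{div}\big(w(x)\Sigma x\big)\,\varphi(x)\,dx=\tr\Sigma+\E\big[X^\top\Sigma\nabla w(X)\big]\le\tr\Sigma+\sigma^2L\delta\,m .
\end{equation}
The last step uses $\min(\|x\|,\delta)^2\le\delta\|x\|$. Hence $m\le\tr\Sigma/(1-\sigma^2L\delta)$. Insert this in \eqref{eq:rotate}, whose left side is $2\TV(\varphi,w\varphi)$.
\end{proof}

\begin{lemma}\label{lem:tail}
If $r>a:=\sqrt{\tr\Sigma}$, then $\bbP(\|X\|>r)\le\exp\{-(r-a)^2/(2\sigma^2)\}$.
\end{lemma}

\begin{proof}
Let $s:=(1-a/r)/\sigma^2$. Each eigenvalue $v_i$ of $\Sigma$ satisfies $1-sv_i\ge a/r$, so $(1-sv_i)^{-1}\le1+sv_ir/a\le e^{sv_ir/a}$. Thus $\E e^{s\|X\|^2/2}=\prod_i(1-sv_i)^{-1/2}\le e^{sar/2}$. Markov's inequality gives $\bbP(\|X\|>r)\le e^{-sr(r-a)/2}$, which is the claim.
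\end{proof}

\subsection{Decomposition of the TV distance}

Translate so that $\hat\theta=0$, and take $\Sigma:=(nH)^{-1}$, so that $\qL=\varphi$. Let $P$ be the nearest-point projection onto the ball $B$, and define
\[
R(x):=f_n(x)-f_n(0)+\tfrac n2x^\top Hx\quad(x\in B),
\qquad
w(x):=\frac{e^{R(Px)}}{\E e^{R(PX)}}\quad(x\in\bbR^d).
\]
Then $\tilde q:=w\varphi$ is a probability density. Put
\[
F_1:=\TV(\qL,\tilde q),\qquad F_2:=\qL(B^c),\qquad F_3:=\qV(B^c).
\]
On $B$, both $\qV$ and $\tilde q$ are proportional to $e^{f_n}$. Their ratio there is the constant $\qV(B)/\tilde q(B)\ge1-F_3$. So for every Borel set $A$,
\[
\qV(A)\ge(1-F_3)\,\tilde q(A\cap B)\ge\tilde q(A\cap B)-F_3\ge\qL(A)-F_1-F_2-F_3 .
\]
Hence $\TV(\qL,\qV)\le F_1+F_2+F_3$.

\subsection{Controlling term $F_1$}

The gradient and Hessian of $R$ vanish at $0$, and $R'''=f_n'''$. By Taylor's theorem and Assumption~\ref{a3},
\[
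\|\nabla R(x)\|\le L\|x\|^2\quad\text{on }B,\qquad L:=n\hat M_1/2.
\]
The map $P$ is $1$-Lipschitz, is smooth off the sphere $\partial B$, and satisfies $\|Px\|=\min(\|x\|,\hat\delta)$. Therefore $w$ is bounded and Lipschitz, and $\|\nabla w(x)\|\le L\min(\|x\|,\hat\delta)^2w(x)$ off $\partial B$. Since $\sigma^2=1/(n\lambda)$, we have $\sigma^2L\hat\delta=\hat\delta\hat M_1/(2\lambda)<1$. Lemma~\ref{lem:main} gives
\[
F_1\le\sqrt{\frac\pi8}\;\frac{(n\lambda)^{-1/2}\,(\hat M_1/2)\tr H^{-1}}{1-\hat\delta\hat M_1/(2\lambda)}=C_0n^{-1/2}.
\]
The comparison $C_0\le\sqrt{\pi/6}\,C_1$ follows from $2\lambda-\hat\delta\hat M_1\ge2\{\lambda(\lambda-\hat\delta\hat M_1)\}^{1/2}$.

\subsection{Controlling terms $F_2$ and $F_3$}

Lemma~\ref{lem:tail} and Assumption~\ref{a4} give $F_2\le e^{\hat T}$.

For $F_3$, write $\qV=\pi_0e^{\ell_n-\ell_n(\bar\theta)}/Z$. Every $\theta\notin B$ satisfies $\|\theta-\bar\theta\|>\hat\delta-\|\bar\theta-\hat\theta\|$, so Assumption~\ref{a5} and $\int\pi_0=1$ give $F_3\le e^{-n\hat\kappa}/Z$. By Taylor's theorem and Assumption~\ref{a1},
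\[
\ell_n(\bar\theta+x)-\ell_n(\bar\theta)\ge\tfrac12x^\top\ell_n''(\bar\theta)x-\tfrac n6\bar M_1\|x\|^3\ge-\tfrac n2x^\top Jx
\qquad(\|x\|\le\bar\delta).
\]
The matrix $-\ell_n''(\bar\theta)$ is positive semidefinite by maximality and invertible by Assumption~\ref{a4}. As $nJ\succeq-\ell_n''(\bar\theta)$, that assumption also gives $\tr[(nJ)^{-1}]<\bar\delta^2$. Assumption~\ref{a2} and Lemma~\ref{lem:tail}, now with covariance $(nJ)^{-1}$, yield
\[
Z\ge\frac1{\bar M_2}\int_{\|x\|\le\bar\delta}e^{-nx^\top Jx/2}\,dx
\ge\frac{(2\pi/n)^{d/2}\,(1-e^{\bar T})}{\bar M_2(\det J)^{1/2}}
=\frac{2}{C_2\,n^{d/2}} .
\]
Thus $F_3\le\frac12C_2n^{d/2}e^{-n\hat\kappa}$, and Theorem~\ref{thm:bound} is proved. \qed

\section{Proof of Theorem~\ref{thm:limit}}\label{sec:S2}

Work on the event where the assumptions hold, and put $\lambda_0:=\hat\delta\hat M_1$. Since $\lambda>\lambda_0$ and $\tr H^{-1}\le d/\lambda$, we have $C_0\le\hat M_1d\lambda_0^{-3/2}$, and $\hat T\to-\infty$ uniformly on this event. Theorem~\ref{thm:bound} and the bound $\qL(B^c)\le e^{\hat T}$ give
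\[
-e^{\hat T}\le\TV(\qL,\qV)-\qV(B^c)\le C_0n^{-1/2}+e^{\hat T}.
\]
Both outer terms tend to zero, which proves the equivalence. Under \eqref{eq:growth}, the second inequality in \eqref{eq:new} gives $\qV(B^c)\xrightarrow{P}0$. \qed

\end{document}
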